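# Termination bounds for a nonmonotone active set method for quadratics with simple constraints

Claude

*Autonomous unpublished manuscript*

*Abstract.* The nonmonotone method of Diniz-Ehrhardt, Dostál, Gomes-Ruggiero, Martínez and Santos minimizes a quadratic on a box without solving the face subproblems exactly. Its finite termination was proved for nondegenerate problems. We remove that hypothesis and bound the number of leaving-face iterations, provided that the leaving parameter exceeds an explicit threshold.

For a positive definite Hessian with condition number $\kappa$, a cubic box in $\mathbb R^n$ and a fixed nonmonotonicity parameter, the bound is $O(n\kappa\log 2\kappa)$. It does not depend on the linear term, the initial point or the inner solver, and its order in $n$ is optimal. Other boxes add a term depending on their shape. Polynomial bounds also hold for singular least squares problems if the Hessian is integral or the inner steps lie in the range of the reduced Hessian. For indefinite Hessians we prove finite termination, with an exponential bound independent of the linear term when all principal minors are nonzero.

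*Keywords:* quadratic programming, conjugate gradients, active set methods, finite termination

*MSC 2020:* 65K05, 90C20, 90C60

## 1. Introduction

Large quadratic problems with bounds on the variables are often solved by combining conjugate gradients on the faces of the box with projections. See [1], [2], [4], [5], [6], [9], [10]. An important feature of these methods is that a face may be abandoned before the quadratic has been minimized on it. The method of [3] does so when the chopped gradient is large compared with the internal gradient. It also allows the objective function to increase when constraints are added. Theorem 2 of [3] says that either the method stops, or it leaves faces infinitely often and the projected gradient tends to zero along those iterations. Theorem 3 of [3] excludes the second alternative for nondegenerate problems.

For strictly convex problems, Dostál [4] proved finite termination in spite of degeneracy when the ratio required between the two gradients is at least $\sqrt\kappa$. Results of this type, with linear rates or for more general constraints, appear in [5] and [2]. Singular convex problems are treated in [6] with a different test, and the method of [5] is extended to nonconvex problems in [9]. These termination theorems give no polynomial bound on the number of iterations. The usual way of deriving a bound from a linear rate introduces the smallest multiplier at the solution, which can be arbitrarily small; see [12].

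Bounds independent of the linear term are known for methods that solve linear systems exactly. Granot and Skorin-Kapov [8] obtained one for strictly convex problems by extending Tardos' algorithm. The work closest to ours is that of Fujishige, Kitahara and Végh [7]. For nonnegative least squares with an $m\times n$ matrix $M$, their active set method needs $O(nm^2\chi^2\|M\|^2\log(n+\chi))$ major cycles, where $\chi$ is the circuit imbalance of $(M\mid -I)$. That method is monotone, every major cycle ends at an exact minimizer on a face, and the steps must be cycle-free. The polynomial bound is proved there for one-sided constraints.

Our main result, Theorem 3, gives such bounds for the unmodified algorithm of [3], with inexact face minimization, nonmonotone steps and two-sided constraints. It applies to convex problems whose linear term is in the range of the Hessian, when the leaving parameter exceeds a threshold determined by the Hessian. If the Hessian is singular, we also require that it be integral or that the inner steps lie in the range of the reduced Hessian. The bounds are polynomial in the dimension, a condition number and the aspect ratio of the box, and, in the integral case, in the encoding length of the Hessian. As a consequence, the conjugate gradient version finds the exact solution with a polynomial number of matrix-vector products. We know of no earlier result of this kind for methods that leave faces by comparing the two gradients.

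The proof does not identify variables one at a time, as is done in [7]. We show that the leaving test can succeed only when the chopped gradient is near one of a small number of orders of magnitude, and that the algorithm passes each of them quickly. Counting orders of magnitude is an idea familiar from [13] and [14].

In Section 2 we recall the algorithm and prove two termination theorems that allow indefinite Hessians. The polynomial bounds are proved in Section 3. Section 4 contains examples that delimit the results, and Section 5 gives conclusions. Exact arithmetic is assumed throughout.

## 2. The nonmonotone algorithm

We consider the problem

$$\text{minimize } f(x)=\tfrac12x^THx+b^Tx\quad\text{subject to } x\in\Omega=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{1}$$

where $H\ne0$ is symmetric and $l<u$ are finite. Norms are Euclidean unless otherwise indicated. Let $L\ge\|H\|$ and put

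$$g=-\nabla f,\qquad \gamma=\min_i(u_i-l_i),\qquad D=\|u-l\|,\qquad \rho=D/\gamma .$$

For a cube, the aspect ratio $\rho$ equals $\sqrt n$.

An open face $F$ of $\Omega$ is obtained by fixing each variable of an index set $A$ at one of its bounds and keeping the others, indexed by $J$, strictly between their bounds. There are $3^n$ open faces. We write $\overline F$ for the closure and $[F]$ for the affine hull. For $w\in\mathbb R^n$, let $\pi_F(w)$ have components $\max\{w_i,0\}$ for variables fixed at $l_i$, $\min\{w_i,0\}$ for variables fixed at $u_i$, and $0$ on $J$.

For $x\in F$, the *chopped gradient* is $g_C(x)=\pi_F(g(x))$. The *internal gradient* $g_I(x)$ equals $g(x)$ on $J$ and vanishes on $A$. The *projected gradient* is the orthogonal sum $g_P=g_I+g_C$, and $x$ is stationary if $g_P(x)=0$. Comparing components gives

$$g(x)^T(y-x)\le g_P(x)^T(y-x)\quad\text{for all }x,y\in\Omega.\tag{2}$$

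**Algorithm 2.1** ([3]). Choose $\eta\in(0,1)$, $\sigma\in(0,1]$, $x^0\in\Omega$ and $c_0\ge f(x^0)$. Stop if $g_P(x^k)=0$. Otherwise let $F$ be the open face containing $x^k$.

*Step 1:* If

$$\|g_C(x^k)\|>\eta\|g_P(x^k)\|,\tag{3}$$

let $x^{k+1}$ minimize $f$ over the feasible points of the form $x^k+\lambda g_C(x^k)$, and put $c_{k+1}=f(x^k)-\sigma[f(x^k)-f(x^{k+1})]$. Otherwise put $c_{k+1}=c_k$ and go to Step 2.

*Step 2:* Find $z^k\in[F]$ with $f(z^k)<f(x^k)$. If $z^k\in F$, put $x^{k+1}=z^k$. Otherwise go to Step 3.

*Step 3:* Choose $x^{k+1}\in\overline F\setminus F$ with $f(x^{k+1})\le c_k$.

The algorithm is well defined by [3, Theorem 1]. We keep the assumption made there on the inner solver.

**Algorithmic assumption.** *If $x^k\in F$, then either the algorithm stops in $F$ or a later iterate lies outside $F$.*

Iteration $k$ is called a *leaving iteration* if (3) holds, and $N$ denotes the number of these iterations. After the last of them, every change of face lowers the dimension. Hence the algorithm stops whenever $N$ is finite. For a leaving iteration we put

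$$t_k=\|g_C(x^k)\|,\qquad \delta_k=f(x^k)-f(x^{k+1}).$$

Condition (3) is equivalent to

$$t_k>\Gamma\|g_I(x^k)\|,\qquad\text{where }\Gamma=\eta/\sqrt{1-\eta^2}.\tag{4}$$

Our bounds involve the following constants.

- $\mu$ is the least positive eigenvalue of any principal submatrix of $H$, and $\kappa=L/\mu$. If there is no such eigenvalue, $\mu=\infty$ and $\kappa=0$.
- $\nu\le\mu$ is the least modulus of a nonzero eigenvalue of any principal submatrix.
- $\beta\in[0,\infty]$ is the least constant such that, for every partition $(J,A)$ of the indices and every $y\in\mathbb R^J$,

$$\|H_{AJ}y\|\le\beta\|H_{JJ}y\|.\tag{5}$$

We take $\beta=\infty$ if no finite constant works. When $\Gamma>\beta$, we write $\theta=1-\beta/\Gamma$.

If $H$ is positive definite and $L=\|H\|$, then $\kappa$ is the usual condition number. If all principal minors are nonzero, then $\beta\le L/\nu$. If $H$ is positive semidefinite and $y$ is supported on $J$, then $\|Hy\|^2\le Ly^THy\le\kappa\|H_{JJ}y_J\|^2$. Thus

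$$1+\beta^2\le\kappa\quad\text{for positive semidefinite }H.\tag{6}$$

Finally, let $x\in F$ and suppose that $\hat x\in[F]$ satisfies $g(\hat x)_J=0$. With $y=(x-\hat x)_J$ we have $g(x)_J=-H_{JJ}y$ and $f(x)-f(\hat x)=\frac12y^TH_{JJ}y$. Diagonalizing $H_{JJ}$ gives

$$-\frac{\|g_I(x)\|^2}{2\nu}\le f(x)-f(\hat x)\le\frac{\|g_I(x)\|^2}{2\mu}.\tag{7}$$

We call a leaving iteration *small* if $t_k\le L\gamma$, *medium* if $L\gamma<t_k\le L\gamma\rho^2$, and *large* otherwise. The two inequalities in the next lemma come from [1] and [3].

**Lemma 1.** *If $k$ is a leaving iteration, then*

$$f(x^j)\le f(x^k)-\sigma\delta_k\quad\text{for all }j>k,\tag{8}$$

$$\delta_k\ge\min\Big\{\frac{\gamma t_k}2,\frac{t_k^2}{2L}\Big\}.\tag{9}$$

*Moreover, at most $n$ leaving iterations are large.*

*Proof.* By induction, $f(x^j)\le c_j$ and $c_{j+1}\le c_j$ for all $j$. This gives (8).

Put $d=g_C(x^k)$. For $\lambda=\min\{\gamma/t_k,1/L\}$, the point $x^k+\lambda d$ is feasible and reduces $f$ by at least $\lambda t_k^2-\frac12L\lambda^2t_k^2\ge\frac12\lambda t_k^2$. This gives (9).

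Now let $k$ be large. Let $\bar\lambda$ be the largest feasible steplength along $d$, and let $i$ satisfy $\bar\lambda|d_i|=u_i-l_i$. Since $\bar\lambda t_k\le D$, we have

$$|g(x^k)_i|\ge\gamma/\bar\lambda\ge t_k/\rho>LD,\qquad \bar\lambda\le D/t_k<1/L.$$

By the first inequality, the $i$th component of $g$ has constant sign on $\Omega$. By the second, $f$ decreases along the whole feasible segment, so Step 1 moves the $i$th variable to its opposite bound. At that bound the $i$th component of $g_C$ is always zero, and Steps 2 and 3 never release a variable. The variable therefore stays there, and each index $i$ can occur for at most one large iteration. □

The first theorem excludes the infinite alternative in [3, Theorem 2] without assuming convexity or nondegeneracy. Its proof adapts the comparison of function values used in [4].

**Theorem 1.** *If $\sigma\Gamma^2\ge\kappa$, then Algorithm 2.1 stops at a stationary point after finitely many iterations.*

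*Proof.* Suppose that $N=\infty$. By (8), the sum of the $\delta_k$ is finite. By (9) and (4), $t_k\to0$ and $g_I(x^k)\to0$ along the leaving iterations. Choose a subsequence of them whose points lie in one face $F$ and converge to some $\hat x$. Then $\hat x\in[F]$ and $g(\hat x)_J=0$.

For a sufficiently late $k$ in this subsequence, the iteration is small. By (7), (4) and (9),

$$f(x^k)-f(\hat x)\le\frac{\kappa\|g_I(x^k)\|^2}{2L}<\frac{\sigma t_k^2}{2L}\le\sigma\delta_k .$$

By (8), all later function values are at most $f(x^k)-\sigma\delta_k<f(\hat x)$. This contradicts the convergence of the subsequence to $\hat x$. □

In particular, every $\eta$ gives finite termination when $f$ is concave.

To count the iterations, we first show that the size of the chopped gradient at a leaving iteration is essentially determined by the face.

**Lemma 2.** *Assume that $\Gamma>\beta$ and $b\in\operatorname{range}H$. For every face $F$ we have $g(x)_J\in\operatorname{range}H_{JJ}$ for all $x$, and there is $\hat x\in[F]$ with $g(\hat x)_J=0$. For any such $\hat x$, put $\hat t=\|\pi_F(g(\hat x))\|$. Then every leaving iteration with $x^k\in F$ satisfies*

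$$\theta t_k\le\hat t\le2t_k.\tag{10}$$

*Proof.* Let $y$ be supported on $J$ with $H_{JJ}y_J=0$. By (5), $Hy=0$. Since $g(x)\in\operatorname{range}H$, it follows that $y^Tg(x)=0$. Hence $g(x)_J\in\operatorname{range}H_{JJ}$, and $\hat x$ exists.

With $y=(x^k-\hat x)_J$ we have $g(x^k)_J=-H_{JJ}y$ and $g(x^k)_A-g(\hat x)_A=-H_{AJ}y$. The map $\pi_F$ is nonexpansive and depends only on the components in $A$. Therefore $|t_k-\hat t|\le\beta\|g_I(x^k)\|\le\beta t_k/\Gamma$, which implies (10). □

**Theorem 2.** *If $\Gamma>\beta$ and $b\in\operatorname{range}H$, then Algorithm 2.1 stops at a stationary point, and*

$$N\le n+3^n\Big(1+\frac{8L\rho^2}{\sigma\nu(\Gamma-\beta)^2}\Big).$$

*In particular, this holds for every $b$ if all principal minors of $H$ are nonzero and $\Gamma>L/\nu$.*

*Proof.* Fix a face $F$, and consider the leaving iterations with $x^k\in F$ that are not large. If there is one, then $\hat t>0$ by (10). For each of them, (9) and (10) give

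$$\delta_k\ge\frac{t_k^2}{2L\rho^2}\ge\frac{\hat t^2}{8L\rho^2}.$$

On the other hand, (7), (4) and (10) give

$$|f(x^k)-f(\hat x)|\le\frac{t_k^2}{2\nu\Gamma^2}\le\frac{\hat t^2}{2\nu(\Gamma-\beta)^2}.$$

If there are $p$ such iterations, then (8) implies

$$(p-1)\frac{\sigma\hat t^2}{8L\rho^2}\le\frac{\hat t^2}{\nu(\Gamma-\beta)^2}.$$

Sum over the faces and add the large iterations. □

## 3. Convex problems

Throughout this section, **$H$ is positive semidefinite, $b\in\operatorname{range}H$ and $\Gamma>\beta$.** The first two conditions say that (1) is a bound-constrained least squares problem. By (6), the third holds if $\Gamma\ge\sqrt\kappa$. Let $f^*$ be the optimal value, and put $E(x)=f(x)-f^*$ and $E_k=E(x^k)$.

We begin with an error bound of Hoffman type. Such bounds are known; see [11] and [7, Lemma 2.7]. We include a proof to obtain the constant $\mu$.

**Lemma 3.** *For every $x\in\Omega$ and every minimizer $x^*$,*

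$$\tfrac12(x-x^*)^TH(x-x^*)\le E(x)\le\min\Big\{\frac{\|g_P(x)\|^2}{2\mu},\,D\|g_P(x)\|\Big\}.\tag{11}$$

*Proof.* The left inequality follows from $\nabla f(x^*)^T(x-x^*)\ge0$.

For the right one, choose the minimizer $x^*$ nearest to $x$ and put $d=x^*-x$. Let $P$ be the polyhedron of all $v$ such that $Hv=Hd$, $\operatorname{supp}v\subset\operatorname{supp}d$, and $v_id_i\ge0$ for every $i$. If $P$ had a recession direction $z\ne0$, then $Hz=0$ and $b^Tz=0$. For small $\varepsilon>0$, the point $x^*-\varepsilon z$ would then be a minimizer nearer to $x$. So $P$ is bounded, and $d$ is a convex combination of its vertices.

If $v$ is a vertex with support $T$, the columns of $H$ indexed by $T$ are independent. Hence $H_{TT}$ is positive definite and $\mu\|v\|^2\le v^THv=d^THd$. By convexity, $\mu\|d\|^2\le d^THd$. Using (2), we obtain

$$E(x)=g(x)^Td-\tfrac12d^THd\le\|g_P(x)\|\,\|d\|-\tfrac\mu2\|d\|^2,$$

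which gives both upper bounds. □

Combining (3), (9) and (11), we find for every leaving iteration that

$$\delta_k\ge\frac{\eta^2}{\kappa}E_k\ \text{ if $k$ is small},\qquad \delta_k\ge\frac{\eta}{2\rho}E_k\ \text{ otherwise}.\tag{12}$$

Since $\delta_k\le E_k$, small iterations also satisfy

$$\frac{t_k^2}{2L}\le E_k\le\frac{t_k^2}{2\mu\eta^2}.\tag{13}$$

**Lemma 4.** *The number of medium and large iterations is at most*

$$N_0=n+1+\frac{2\rho}{\sigma\eta}\ln\frac{2\rho^3}{\eta}.$$

*Proof.* At a medium iteration, $L\gamma^2/2\le\delta_k\le E_k\le Dt_k/\eta\le L\gamma^2\rho^3/\eta$. By (8) and (12), $E$ is multiplied by at most $e^{-\sigma\eta/(2\rho)}$ from one medium iteration to the next. This bounds their number by $N_0-n$. Lemma 1 bounds the number of large ones by $n$. □

It remains to count the small iterations. Inequalities (12) cannot do this alone, because $E_k$ has no positive lower bound independent of $b$. We call positive numbers $a_1,\dots,a_q$ a *halving chain* of length $q$ if $a_{j+1}\le a_j/2$ for all $j<q$. Put

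$$\Lambda=\frac{\kappa}{\sigma\eta^2}.$$

**Lemma 5.** *Let $S\subset(0,\infty)$ contain no halving chain of length greater than $q$. Suppose that there are $\alpha>0$ and $\omega\ge1$ such that each small iteration $k$ has a number $a_k\in S$ with $\alpha t_k\le a_k\le\omega\alpha t_k$. Then the number of small iterations is at most*

$$q\Big\lceil\Lambda\ln\frac{4\kappa\omega^2}{\eta^2}\Big\rceil.$$

*Proof.* Denote the ceiling by $m$. Let $k$ be small, and let $j$ be the $m$th small iteration after $k$. By (8), (12) and (13),

$$t_j^2\le2LE_j\le2Le^{-m/\Lambda}E_k\le\frac\kappa{\eta^2}e^{-m/\Lambda}t_k^2\le\frac{t_k^2}{4\omega^2}.$$

Hence $a_j\le a_k/2$. Taking every $m$th small iteration, starting with the first, therefore produces a halving chain in $S$. □

Two kinds of sets have only short chains. Part (ii) below is a variant of a lemma of Goemans, reported by Radzik [13].

**Lemma 6.** (i) *If $s$ has at most $p$ nonzero components, then a halving chain of norms of subvectors of $s$ has length at most $p$.*

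(ii) *Let $w\in\mathbb R^p$ and let $Z$ be a positive integer. A halving chain of numbers $|z^Tw|$, with $z\in\mathbb Z^p$ and $\|z\|_\infty\le Z$, has length at most $2p\log_2(2pZ)$.*

*Proof.* (i) If $a_j=\|s_{T_j}\|$, then $a_j^2>\sum_{i>j}a_i^2$. So $T_j$ contains the index of a nonzero component that belongs to no later $T_i$. The indices obtained for different $j$ are distinct.

(ii) Choose signs so that $a_j=z_j^Tw$ for $j=1,\dots,q$. Since $a_j>\sum_{i>j}a_i$, the $2^q$ subset sums of the $a_j$ are distinct, and so are those of the $z_j$. Each component of the latter takes at most $qZ+1$ values. Thus $2^q\le(qZ+1)^p$. With $r=q/p$, this yields

$$2^r\le pZ(r+1)\le2pZ\,2^{r/2},$$

so $r\le2\log_2(2pZ)$. □

The next lemma is the central step. It shows that when (3) holds near a solution, the norm of the chopped gradient is comparable with that of a subvector of one fixed vector, made up of the multipliers and slacks at that solution.

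**Lemma 7.** *Suppose that there are a minimizer $x^*$ and a number $K\ge1$ such that $\|x^k-x^*\|\le K\|g_P(x^k)\|/\mu$ at every small iteration. Then the number of small iterations is at most*

$$2n\Big\lceil2\Lambda\ln\frac{12K\kappa^2}{\eta^2\theta}\Big\rceil.$$

*Proof.* Put $g^*=g(x^*)$, and let $s\in\mathbb R^{3n}$ have the components

$$g_i^*,\qquad L(x_i^*-l_i),\qquad L(u_i-x_i^*),\qquad i=1,\dots,n.$$

If $g_i^*\ne0$, then $x_i^*$ is at a bound. Hence $s$ has at most $2n$ nonzero components.

Let $k$ be small, let $(J,A)$ be the partition of $x=x^k$, and put $y=x-x^*$. Let $V\subset A$ be the support of $g_C(x)$, and define

$$a_k=\big(\|g^*_{J\cup V}\|^2+L^2\|y_A\|^2\big)^{1/2}.$$

For $i\in A$, the variable $x_i$ equals $l_i$ or $u_i$. So $a_k$ is the norm of a subvector of $s$.

We have $g(x)=g^*-Hy$, and $g(x)$ agrees with $g_P(x)$ on $J\cup V$. Therefore

$$a_k\le\|g_P(x)\|+2L\|y\|\le(1+2K\kappa)\|g_P(x)\|\le\frac{3K\kappa}{\eta}t_k.$$

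For the reverse estimate, note that $H_{JJ}y_J=g_J^*-g(x)_J-H_{JA}y_A$. By (5),

$$\begin{aligned}t_k=\|g(x)_V\|&\le\|g^*_V\|+\|H_{AJ}y_J\|+L\|y_A\|\\&\le\|g_V^*\|+\beta\|g_J^*\|+\beta\|g_I(x)\|+(1+\beta)L\|y_A\|.\end{aligned}$$

By (4), $\beta\|g_I(x)\|\le(1-\theta)t_k$. Moving this term to the left and using (6), we get

$$\theta t_k\le(1+\beta)\big(\|g^*_{J\cup V}\|+L\|y_A\|\big)\le\sqrt2(1+\beta)a_k\le2\sqrt\kappa\,a_k.$$

By Lemma 6(i), we may apply Lemma 5 with $q=2n$, $\alpha=\theta/(2\sqrt\kappa)$ and $\omega=6K\kappa^{3/2}/(\eta\theta)$. □

We can now prove the main result. In parts (a) and (c), Steps 2 and 3 are subject only to the Algorithmic assumption.

**Theorem 3.** *Let $H$ be positive semidefinite, $b\in\operatorname{range}H$ and $\Gamma>\beta$. Then Algorithm 2.1 stops at a solution of (1), and the following bounds hold, whether or not the problem is degenerate.*

(a) *If $H$ is positive definite, then*

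$$N\le N_0+2n\Big\lceil2\Lambda\ln\frac{12\kappa^2}{\eta^2\theta}\Big\rceil.$$

(b) *Suppose that every non-leaving iteration satisfies $(x^{j+1}-x^j)_J\in\operatorname{range}H_{JJ}$, where $J$ is the set of free variables of $x^j$. Then*

$$N\le N_0+2n\Big\lceil2\Lambda\ln\frac{12K\kappa^2}{\eta^2\theta}\Big\rceil,\qquad K=\frac{6n(\kappa+2\rho)}{\sigma\eta^3}.$$

(c) *If $H$ has integer entries and $\Delta$ is the largest modulus of its minors, then*

$$N\le N_0+6n\log_2(6n\Delta^2)\Big\lceil\Lambda\ln\frac{64n\kappa}{\eta^2\theta^2}\Big\rceil.$$

*None of these bounds depends on $b$, $x^0$ or $c_0$. The box enters only through $\rho$, and $b,l,u$ need not be rational.*

*Proof.* By Theorem 2 and convexity, the algorithm stops at a minimizer $x^*$. By Lemma 4, it suffices to count the small iterations.

(a) By (11), $\mu\|x-x^*\|^2\le2E(x)\le\|g_P(x)\|^2/\mu$ for all $x\in\Omega$. Apply Lemma 7 with $K=1$.

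(b) We bound the distance from each leaving iterate to the final one, following the proximity idea of [7]. Let $k$ be a leaving iteration, and let $k'$ be the next one, or the final index if there is none. Put $R_k=\sqrt{2E_k/\mu}$.

Write $x^{k+1}=x^k+\lambda d$ with $d=g_C(x^k)$. The line search gives $\lambda d^THd\le t_k^2$, and so $\delta_k\ge\lambda t_k^2/2$. Also $t_k\ge\eta\sqrt{2\mu E_k}$ by (3) and (11). Hence

$$\|x^{k+1}-x^k\|=\lambda t_k\le2E_k/t_k\le R_k/\eta.$$

The iterations $k+1,\dots,k'-1$ form at most $n$ groups, each consisting of consecutive iterations that start in the same face. Indeed, these faces have positive and decreasing dimensions. The total displacement $v$ of a group is supported on the corresponding $J$, and $v_J\in\operatorname{range}H_{JJ}$. Thus $\mu\|v\|^2\le v^THv$. Both endpoints have $E\le E_k$, so the left inequality in (11) gives $\sqrt{v^THv}\le2\sqrt{2E_k}$. Therefore $\|v\|\le2R_k$, and

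$$\|x^{k'}-x^k\|\le(2n+1/\eta)R_k\le3nR_k/\eta.$$

Put $\tau=\sigma\eta^2/(\kappa+2\rho)$. By (8) and (12), $R_{k'}\le\sqrt{1-\tau}\,R_k\le(1-\tau/2)R_k$. Summing over the leaving iterations from $k$ on, and using (11), we obtain

$$\|x^k-x^*\|\le\frac{6n}{\eta\tau}R_k\le\frac{K}{\mu}\|g_P(x^k)\|.$$

Lemma 7 applies.

(c) Let $k$ be small, with $x=x^k\in F$. Choose $B\subset J$ indexing a basis of the span of the columns of $H$ indexed by $J$. Then $H_{BB}$ is positive definite; if $B$ is empty, its determinant is taken to be $1$. Define $\hat x\in[F]$ by $\hat x_{J\setminus B}=0$ and $g(\hat x)_B=0$. Since $g(\hat x)\in\operatorname{range}H$, the choice of $B$ implies $g(\hat x)_J=0$.

Let $i\in A$ index a component of largest modulus of $\pi_F(g(\hat x))$. By (10),

$$\theta t_k/\sqrt n\le|g(\hat x)_i|\le2t_k.$$

The Schur determinant formula gives

$$\det(H_{BB})\,g(\hat x)_i=-\det\begin{pmatrix}H_{BB}&b_B+H_{BA}x_A\\H_{iB}&b_i+H_{iA}x_A\end{pmatrix}.$$

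The right side is linear in $b$ and $x_A$, and its nonzero coefficients are minors of $H$ or $1$, up to sign. Each component of $x_A$ is a component of $l$ or $u$. So the right side equals $z^Tw$, where $w=(b,l,u)\in\mathbb R^{3n}$ and $z$ is integral with $\|z\|_\infty\le\Delta$.

Put $h=\lfloor\Delta/\det H_{BB}\rfloor$ and $a_k=|hz^Tw|$. Then $\|hz\|_\infty\le\Delta^2$ and $\Delta/2\le h\det H_{BB}\le\Delta$. Consequently,

$$\frac{\Delta\theta}{2\sqrt n}\,t_k\le a_k\le2\Delta t_k.$$

Apply Lemma 6(ii) with $p=3n$ and $Z=\Delta^2$, and then Lemma 5 with $\omega=4\sqrt n/\theta$. □

Suppose now that Step 2 uses conjugate gradients, restarted whenever the face changes. By Lemma 2, the reduced systems are consistent. In a face of dimension $d$, therefore, at most $d$ iterations occur before Step 3 is executed, (3) holds, or the algorithm stops. This gives the following count of all iterations.

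**Corollary.** *Under the hypotheses of Theorem 3, the conjugate gradient version stops after at most $N+(N+1)n(n+1)/2$ iterations. If $H$ is positive definite and $\Gamma\ge\sqrt\kappa$, then*

$$N=O\Big(\frac{n\kappa\ln(2\kappa)+\rho\ln(2\rho)}{\sigma}\Big),$$

*with an absolute constant. On a cube this is $O(n\kappa\ln(2\kappa)/\sigma)$.*

*Proof.* Between leaving iterations the dimensions of the faces decrease, so each of the $N+1$ intervals contains at most $n+(n-1)+\dots+1$ iterations. If $\Gamma\ge\sqrt\kappa$, then $\eta^2\ge\frac12$, and (6) gives $\theta\ge1-\sqrt{1-1/\kappa}\ge1/(2\kappa)$. Substitute these estimates in Theorem 3(a). □

If Step 3 takes the point where the last conjugate gradient step meets the boundary, each iteration costs $O(1)$ matrix-vector products and $O(n)$ other operations. By Lemma 2, this version also satisfies the hypothesis of part (b). The extrapolated projections implemented in [3] are covered by parts (a) and (c).

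The value of $\beta$ need not be known. One may use $\Gamma=j$ in the test while waiting for the $j$th leaving iteration. All but at most $2\beta$ leaving iterations then satisfy (4) with $\Gamma=\max\{2\beta,1\}$. Our estimates use the test only at leaving iterations. Hence Theorems 2 and 3 hold for this variant with that value of $\Gamma$, after adding $2\beta$ to the bounds.

## 4. Examples

The first example shows that the order in $n$ of Theorem 3(a) is optimal for every implementation. The others use particular admissible choices in Steps 2 and 3.

**Example 1 (the dimension).** Let $H$ be tridiagonal, with $1$ on the diagonal and $-\frac14$ next to it. Take $b=-e_1/2$, $\Omega=[0,1]^n$ and $x^0=0$. The eigenvalues of $H$ lie in $(\frac12,\frac32)$, so $\kappa<3$ for $L=\|H\|$. The point $H^{-1}e_1/2$ has norm less than $1$, and it is positive by the Neumann series. It is therefore the solution.

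If $x_i=0$ for all $i>j$, then $g(x)_i=0$ for all $i>j+1$. Each leaving iteration thus increases the largest index in the support by at most one, and the other iterations do not increase it. Hence $N\ge n$. For $\Gamma\ge2$ and fixed $\sigma$, the Corollary gives $N=O(n)$.

**Example 2 (the threshold).** Let $h\ge1$, $b=0$, $\Omega=[0,1]^2$ and

$$H=\begin{pmatrix}1&-h\\-h&2h^2\end{pmatrix}.$$

This matrix is positive definite and $\beta=h$. At $(s,0)$, with $0<s<1$, we have $g=(-s,hs)$. If $\Gamma<h$, Step 1 moves to $(s,s/(2h))$, where $f=s^2/4$. Step 2 may choose $z=0$, and Step 3 may choose $(s/2,0)$, where $f=s^2/8$. This repeats forever. So no $\eta$ gives finite termination for all Hessians, and $\Gamma>\beta$ cannot be replaced by $\Gamma>c\beta$ with $c<1$.

**Example 3 (the range condition).** Let $\Omega=[0,1]^2$, $0<s<1$ and

$$f(x)=\tfrac12x_2^2-sx_2-\frac{s}{2\Gamma}x_1.$$

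Here $H$ is integral and positive semidefinite and $\beta=0$, but $b\notin\operatorname{range}H$. At $(\xi,0)$, with $0<\xi<1$, condition (4) holds and Step 1 moves to $(\xi,s)$. Step 2 may choose $(2,s)$. If $\xi+\Gamma s<1$, Step 3 may choose $(\xi+\Gamma s,0)$, which has the same function value as $(\xi,s)$. Starting from $\xi=\frac12$, we get $N\ge1/(2\Gamma s)$. Thus no bound independent of $b$ exists without the range condition.

**Example 4 (the shape of the box).** Let $0<\varepsilon<1/16$, $\Omega=[-\varepsilon,\varepsilon]\times[0,2]\times[-1,1]$ and

$$f(x)=\tfrac12\|x\|^2+\tfrac12x_1x_3-x_2.$$

Then $H$ is positive definite and $\beta=\frac12$. Take $\Gamma=1$. For $e=\pm1$ and $\frac14\le s\le\frac12$, put $p(e,s)=(e\varepsilon,0,es)$. At this point

$$g=\big(-e(\varepsilon+s/2),\ 1,\ -e(s+\varepsilon/2)\big),$$

so (4) holds. Step 1 moves to $(-e\varepsilon,\bar\lambda,es)$, with $\bar\lambda=2\varepsilon/(\varepsilon+s/2)<16\varepsilon$, and reduces $f$ by at most $32\varepsilon$. The chopped gradient vanishes at the new point.

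If $s'=s-200\varepsilon\ge\frac14$, then $f(p(e,s))-f(p(-e,s'))\ge50\varepsilon$. So Steps 2 and 3 may both choose $p(-e,s')$. Starting from $s=\frac12$, we obtain $N\ge1/(800\varepsilon)\ge\rho/1200$. The dependence of $N_0$ on $\rho$ is therefore optimal up to the logarithm.

## 5. Conclusions

For a sufficiently large leaving parameter, the nonmonotone algorithm of [3] terminates on every problem (1), including degenerate and indefinite ones. On strictly convex problems, and on the least squares problems covered by Theorem 3, the number of leaving iterations has a polynomial bound in which neither the linear term nor a nondegeneracy margin appears. Exact minimization on the faces and monotone decrease are both unnecessary for such a bound.

Some restriction on $\eta$ is unavoidable, and the dependence of Theorem 3(a) on $n$ and $\rho$ is optimal, the latter up to a logarithm. We have not shown that the dependence on $\kappa$ is optimal, or that the factor $3^n$ in Theorem 2 is needed. It also remains open whether a polynomial bound holds for singular real Hessians without the restriction on the steps in Theorem 3(b).
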